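# Change Point Consistency in Hadamard Spaces by Counting Bad Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Kostic, Runge and Truong (2025) detect changes in a sequence of Fréchet means by penalized segmentation over a finite set of states. Their main theorem asserts that the number and locations of the changes are estimated consistently. We give a short proof based on counting the times at which the fitted state is far from the true mean. A single inequality for this count rules out missed changes, rules out spurious ones, and bounds the location error. The printed statement needs a correction: we show on a tripod that it can fail when the law of the data varies inside a segment. We prove it over the whole original penalty range under a bound on this variation. The bound is automatic for identically distributed segments and in Hilbert spaces. When expected squared distances are bounded, its asymptotic form is also necessary.

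## 1 INTRODUCTION

Penalized least squares is a standard way to segment a time series, and its consistency has a long history (Yao and Au, 1989; Lavielle, 1999; Garreau and Arlot, 2018). Kostic et al. (2025) carry the method over to Hadamard spaces, which include trees and spaces of covariance matrices. They restrict the fitted means to a finite set, and their Theorem 2 states that the resulting estimator is consistent. Henneuse et al. (n.d.) announce the sharper rate $O(1/T)$ for a method of this kind on CAT($\kappa$) spaces. We have seen only the abstract of that work and cannot compare its hypotheses or proofs with ours.

Consistency proofs usually exclude several kinds of wrong segmentation in turn.

1. Kostic et al. (2025) treat too few changes, too many changes and misplaced changes separately, each with its own probability estimate. Fearnhead and Rigaill (2019) also use three classes.
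2. Yao and Au (1989) obtain a contradiction from a window around an undetected change; see the account in Fearnhead and Fryzlewicz (2024).
3. Wang et al. (2020) distinguish estimated segments by the number of true changes they contain.

We replace the cases and windows by one count. The other ingredients are borrowed. Comparing the estimator with the true segmentation on a single event, and bounding the expected excess cost from below, are the methods of Lavielle (1999) and Garreau and Arlot (2018). The use of the variance inequality, the separation of consecutive means and Kolmogorov's inequality follows Kostic et al. (2025). For noise that is only pairwise independent we adapt an argument of Etemadi (1981).

The theorem cannot be proved exactly as printed, because in that generality it is false. We identify the missing hypothesis and prove the theorem under it, with the other assumptions, the penalty range and the rate unchanged.

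Section 2 fixes the model, and Section 3 states the consistency result. Section 4 gives the counterexample and shows that the added hypothesis is necessary. The proof of the theorem is in Appendix A, and the remaining proofs are in Appendix B.

## 2 CHANGE POINTS WITH FINITELY MANY STATES

### 2.1 Background

A Hadamard space $(\mathcal H,d)$ is a complete geodesic metric space of globally nonpositive curvature. Let $Y$ be an $\mathcal H$-valued random variable with separable support and finite second moment. Then $z\mapsto\mathbb E\,d^2(Y,z)$ has a unique minimizer $\mu$, the Fréchet mean of $Y$, and the *variance inequality* holds (Sturm, 2003, Propositions 4.3 and 4.4):

$$\mathbb E\,d^2(Y,z)\ \ge\ \mathbb E\,d^2(Y,\mu)+d^2(z,\mu)\qquad(z\in\mathcal H).\tag{1}$$

Apart from the triangle inequality, this is the only geometric fact that the consistency proof uses.

### 2.2 Model and Estimator

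Let $K\ge1$ and $0=t_0^\star<t_1^\star<\dots<t_{K+1}^\star=T$. On the segment $S_k=\{t_k^\star+1,\dots,t_{k+1}^\star\}$, $0\le k\le K$, every observation $Y_t$ has Fréchet mean $c_k^\star$. Fix a deterministic set $\mathcal C\subset\mathcal H$ of $V$ states. The loss, risk and noise at a point $c$ are

$$\ell_t(c)=d^2(Y_t,c),\qquad R_t(c)=\mathbb E\,\ell_t(c),\qquad\varepsilon_t(c)=\ell_t(c)-R_t(c).$$

**Definition 1.** *Given $\beta>0$, the estimator $\hat\theta$ is any measurably chosen minimizer over $\theta\in\mathcal C^T$ of*

$$\phi(\theta)=\sum_{t=1}^T\ell_t(\theta_t)+\beta\,\#\{t<T:\theta_t\ne\theta_{t+1}\}.\tag{2}$$

Its change points $\hat t_1<\dots<\hat t_{\hat K}$ are the times $t$ with $\hat\theta_t\neq\hat\theta_{t+1}$. We write $H$ for the Hausdorff distance between $\{\hat t_1,\dots,\hat t_{\hat K}\}$ and $\{t_1^\star,\dots,t_K^\star\}$, with $H=\infty$ if $\hat K=0$.

## 3 STATISTICAL ANALYSIS

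### 3.1 Assumptions and the Published Statement

The three assumptions are those of Kostic et al. (2025).

**Assumption 1.** *(segments) There are $\delta_{\min}\in(0,1)$ and $\Delta_{\min}>0$ such that $|S_k|>\delta_{\min}T$ for $0\le k\le K$, and $d^2(c_k^\star,c_{k+1}^\star)\ge\Delta_{\min}$ for $0\le k<K$.*

**Assumption 2.** *(noise) Whenever $t\ne t'$, the variables $\varepsilon_t(c)$ and $\varepsilon_{t'}(c')$ are independent for all $c,c'\in\mathcal H$. Moreover, $\mathbb E\,\varepsilon_t(c)^2<\sigma^2/4$ for all $t$ and all $c\in\mathcal C$.*

**Assumption 3.** *(states) Let $\pi_k$ be a point of $\mathcal C$ nearest to $c_k^\star$. For $0\le k<K$,*

$$d^2(\pi_k,c_k^\star)+d^2(\pi_{k+1},c_{k+1}^\star)\le\tfrac14d^2(c_k^\star,c_{k+1}^\star).\tag{3}$$

*There is $\gamma\in[0,\Delta_{\min}\delta_{\min}/12)$ such that, for all $k$ and $t\in S_k$,*

$$R_t(\pi_k)\le R_t(c_k^\star)+d^2(\pi_k,c_k^\star)+\gamma.\tag{4}$$

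The lower bound that accompanies (4) in the original is an instance of (1). We call the penalty *admissible* if

$$\beta=\lambda T,\qquad0<\lambda K<\frac{\Delta_{\min}\delta_{\min}}{12}-\gamma.\tag{5}$$

In asymptotic statements, $K,V,\delta_{\min},\Delta_{\min},\sigma,\gamma$ and $\lambda$ are fixed. Theorem 2 of Kostic et al. (2025) asserts that, under Assumptions 1–3 and for every admissible penalty,

$$\mathbb P(\hat K=K)\longrightarrow1,\tag{6}$$

and that for some constants $C_H,C_H'>0$,

$$\mathbb P(H\ge\delta T)\le\sigma^2\frac{C_H}{T}\Big(1+\frac{C_H'}{\delta^2}\Big)\qquad(0<\delta<1).\tag{7}$$

### 3.2 Consistency

In a curved space, the Fréchet mean of $Y_t$ does not determine which state in $\mathcal C$ has the least risk. The best state can therefore change inside a segment. The next definition measures how much this matters.

**Definition 2.** *The drift $\eta_T\ge0$ is the least number for which there are states $b_0,\dots,b_K\in\mathcal C$ with*

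$$\sum_{t\in I}\big(R_t(c)-R_t(b_k)\big)\ge-\eta_T\quad\text{for all }k,\text{ all intervals }I\subset S_k\text{ and all }c\in\mathcal C.\tag{8}$$

**Theorem 1.** *Suppose that Assumptions 1–3 and (5) hold, and put $\kappa=\lambda/(6K+6)$. For every $T$ and every $\delta\in(0,1)$ with $\eta_T\le\kappa\delta T$,*

$$\mathbb P\big(\hat K\ne K\ \text{ or }\ H\ge\delta T\big)\le\frac{C\sigma^2}{\delta^2T},\tag{9}$$

*where $C=512V(K+2)(1+4\sigma/\kappa)/\kappa^2$. If $\varepsilon_1(c),\dots,\varepsilon_T(c)$ are mutually independent for each $c\in\mathcal C$, one may take $C=4V/\kappa^2$.*

**Corollary 1.** *Suppose that Assumptions 1–3 and (5) hold.*

*(a) Conclusion (6) holds, and (7) holds for all $T$ and $\delta$ with $C_H=C$ and $C_H'=1$, in each of these cases:*

- *the observations have a common law within each segment;*
- *$\pi_k$ minimizes $R_t$ over $\mathcal C$ for all $k$ and $t\in S_k$;*
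- *inequality (4) holds with $\gamma=0$, as it does in Hilbert spaces and whenever $\mathcal C$ contains the true means.*

*(b) The same conclusions hold if $\eta_T\le B\sigma\sqrt T$ for a constant $B$, with $C_H=\max(C,B^2/\kappa^2)$.*

*(c) If $\eta_T=o(T)$, then (6) holds, and (7) holds for each $\delta$ once $T$ is large enough.*

*(d) With no further hypothesis, (9) holds for all $\delta\in(0,1)$ with $\delta\ge\gamma/\kappa$.*

### 3.3 Comparison With the Original Proof

Call a time bad if its fitted state is far from its true mean, and let $N$ be the number of bad times. Comparing $\hat\theta$ with the path equal to $b_k$ on $S_k$ gives

$$aN+(\beta-M)(\hat K-K)\le(2K+1)M.$$

Here $a>0$ is the cost of a bad time, and $M$ bounds the drift and noise. For small $M$, this forces $\hat K\le K$ and leaves a good time in every segment. The fitted path must change between good times in adjacent segments. Hence $\hat K=K$ and $H\le N$, and the same inequality now bounds $H$. One event and one inequality thus replace the three cases of the original.

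The argument also avoids three unjustified steps in Appendix B.2 of Kostic et al. (2025).

- For $\hat K>K$, that proof discards the excess risk over the path $(\pi_k)$ as if it were nonnegative. This is valid in the second case of Corollary 1(a), but in general the excess is only bounded below by $-\gamma T$.
- For $\hat K=K$, it uses a window of radius $\delta_{\min}T/3$ free of estimated changes, although only radius $\delta T$ is available.
- It applies Kolmogorov's inequality, although Assumption 2 states only pairwise independence.

## 4 THE ROLE OF THE DRIFT

### 4.1 A Counterexample on the Tripod

**Example 1.** Glue three half-lines at their origin $o$. This is a metric tree, hence a Hadamard space. Write $(i,r)$ for the point at distance $r$ from $o$ on the $i$-th half-line. Take the states

$$c_1=(1,1),\qquad c_2=(2,2),\qquad c_3=(1,20).$$

Let $T=3n$, and let the observations be independent with the following laws and risks.

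| Times | Law of $Y_t$ | Mean | $R_t(c_1)$ | $R_t(c_2)$ | $R_t(c_3)$ |
|---|---|---|---|---|---|
| $1\le t\le n$ | point mass at $o$ | $o$ | 1 | 4 | 400 |
| $n<t\le2n$ | uniform on $\{(2,2),(3,2)\}$ | $o$ | 9 | 8 | 484 |
| $2n<t\le3n$ | point mass at $c_3$ | $c_3$ | 361 | 484 | 0 |

The mean changes once, at time $2n$, while the best state changes twice.

**Proposition 1.** *Example 1 satisfies Assumptions 1–3 with $K=1$, and every $\lambda\in(0,1/9]$ is admissible. For each such $\lambda$, $\mathbb P(\hat K=2)\to1$ and $H/T\to1/3$ in probability. Thus both (6) and (7) fail.*

### 4.2 Necessity

**Proposition 2.** *Suppose that Assumptions 1–3 hold, and that $R_t(c)\le L$ for a constant $L$ and all $T$, $t$ and $c\in\mathcal C$. The following are equivalent:*

*(i) for every admissible $\lambda$, $\mathbb P(\hat K=K)\to1$ and $H/T\to0$ in probability;*

*(ii) $\eta_T=o(T)$.*

For bounded risks, Theorem 1 therefore gives consistency in every model where the estimator is consistent throughout the published penalty range.

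## 5 CONCLUSION

The number of bad times controls both the number and the positions of the estimated changes. Counting them proves the theorem of Kostic et al. (2025) without a case analysis, once the drift within segments is bounded. Some such bound is unavoidable: the estimator follows the state of least risk, which in a curved space can move while the Fréchet mean stays fixed.

## References

N. Etemadi. An elementary proof of the strong law of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 55:119–122, 1981.

P. Fearnhead and P. Fryzlewicz. The multiple change-in-Gaussian-mean problem. arXiv:2405.06796, 2024.

P. Fearnhead and G. Rigaill. Changepoint detection in the presence of outliers. *Journal of the American Statistical Association*, 114(525):169–183, 2019.

D. Garreau and S. Arlot. Consistent change-point detection with kernels. *Electronic Journal of Statistics*, 12(2), 2018. arXiv:1612.04740.

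H. Henneuse, V. Runge, C. Truong, and T. L. Nguyen. Efficient multiple change-point detection on CAT spaces. Abstract at centreborelli.ens-paris-saclay.fr/en/node/3807, n.d.

A. Kostic, V. Runge, and C. Truong. Change point detection in Hadamard spaces by alternating minimization. In *Proceedings of AISTATS*, PMLR 258:1963–1971, 2025.

M. Lavielle. Detection of multiple changes in a sequence of dependent variables. *Stochastic Processes and their Applications*, 83(1):79–102, 1999.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. In *Heat Kernels and Analysis on Manifolds, Graphs, and Metric Spaces*, Contemporary Mathematics 338, pages 357–390. American Mathematical Society, 2003.

D. Wang, Y. Yu, and A. Rinaldo. Univariate mean change point detection: penalization, CUSUM and optimality. *Electronic Journal of Statistics*, 14(1), 2020. arXiv:1810.09498.

Y.-C. Yao and S. T. Au. Least-squares estimation of a step function. *Sankhyā, Series A*, 51(3):370–381, 1989.

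## A Proof of Theorem 1

### A.1 The Count

The following lemma is deterministic. It holds for any partition of $\{1,\dots,T\}$ into consecutive intervals $S_0,\dots,S_K$ with $K\ge1$, where $H$ is measured from the cut points $t_1^\star,\dots,t_K^\star$ of that partition. These points and the change points of $\hat\theta$ divide $\{1,\dots,T\}$ into at most $\hat K+K+1$ intervals, which we call *cells*.

**Lemma 1.** *Let $b_0,\dots,b_K\in\mathcal C$, and let $A_0,\dots,A_K\subset\mathcal C$ satisfy $A_{k-1}\cap A_k=\emptyset$ for $1\le k\le K$. Suppose that $0\le M<\beta/(2K+2)$ and that $a|S_k|\ge3K\beta/2$ for all $k$. Suppose also that for each cell $I\subset S_k$, with $c$ the value of $\hat\theta$ on $I$,*

$$\sum_{t\in I}\big(\ell_t(c)-\ell_t(b_k)\big)\ge a|I|\,\mathbf 1_{\{c\notin A_k\}}-M.\tag{10}$$

*Then $\hat K=K$ and $aH\le(2K+1)M$.*

*Proof.* Call $t\in S_k$ *good* if $\hat\theta_t\in A_k$ and *bad* otherwise, and let $N$ be the number of bad times. The path equal to $b_k$ on $S_k$ has at most $K$ changes and costs at least $\phi(\hat\theta)$. Summing (10) over the cells therefore gives $aN+\beta\hat K\le\beta K+(\hat K+K+1)M$, that is,

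$$aN+(\beta-M)(\hat K-K)\le(2K+1)M.\tag{11}$$

The right side is less than $\beta-M$, so $\hat K\le K$. Since $\hat K\ge0$, (11) also gives

$$aN\le K\beta+(K+1)M<3K\beta/2\le a|S_k|.$$

Hence every segment contains a good time.

For $1\le k\le K$, let $u_k$ be the last good time in $S_{k-1}$ and $v_k$ the first in $S_k$. Their fitted states differ, so $\{u_k,\dots,v_k-1\}$ contains an estimated change. This interval also contains $t_k^\star$, and its diameter is at most $N$ because all its points except $u_k$ are bad. The $K$ intervals are disjoint, since $v_k\le u_{k+1}$. Thus $\hat K=K$ and $H\le N$, and (11) becomes $aN\le(2K+1)M$. ∎

### A.2 Proof of the Theorem

*Geometry.* Put

$$a=\frac{\Delta_{\min}}8-\gamma,\qquad A_k=\Big\{c\in\mathcal C:\ d^2(c,c_k^\star)<d^2(\pi_k,c_k^\star)+\frac{\Delta_{\min}}8\Big\}.$$

By (5), $\lambda K<\frac23a\delta_{\min}$. Hence $\lambda<a$ and $a|S_k|\ge3K\beta/2$.

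Consecutive sets $A_k$ are disjoint. Indeed, if $c\in A_{k-1}\cap A_k$ and $D=d(c_{k-1}^\star,c_k^\star)$, the triangle inequality and (3) give the contradiction

$$D^2\le2d^2(c,c_{k-1}^\star)+2d^2(c,c_k^\star)<\tfrac12D^2+\tfrac12\Delta_{\min}\le D^2.$$

For $c\in\mathcal C\setminus A_k$ and $t\in S_k$, (1) and (4) give $R_t(c)\ge R_t(\pi_k)+a$. Apply (8) to $\pi_k$ if $c\notin A_k$, and to $c$ itself otherwise. For every interval $I\subset S_k$ and every $c\in\mathcal C$, we get

$$\sum_{t\in I}\big(R_t(c)-R_t(b_k)\big)\ge a|I|\,\mathbf 1_{\{c\notin A_k\}}-\eta_T.\tag{12}$$

*Noise.* Let $Z_t(c)=\sum_{i\le t}\varepsilon_i(c)$ and $\rho(t)=\min_{0\le k\le K+1}|t-t_k^\star|$. Let $\mathcal E$ be the event that

$$|Z_t(c)|\le\frac\kappa4\big(\delta T+\rho(t)\big)\qquad\text{for all }0\le t\le T\text{ and }c\in\mathcal C.$$

Under mutual independence, Kolmogorov's inequality $\mathbb P(\max_t|Z_t(c)|>x)\le\mathbb E Z_T(c)^2/x^2$ and a union bound give

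$$\mathbb P(\mathcal E^c)\le\frac{4V\sigma^2}{\kappa^2\delta^2T}.$$

Under pairwise independence, Section A.3 gives $\mathbb P(\mathcal E^c)\le C\sigma^2/(\delta^2T)$ with the larger constant. The term $\rho(t)$ is needed only there.

*Conclusion.* Work on $\mathcal E$, and let $r=\min(H,T)$. Every cell $\{s+1,\dots,t\}$ has $\rho(s),\rho(t)\le r$. On this cell, the left sides of (10) and (12) differ by

$$\big|Z_t(c)-Z_s(c)-Z_t(b_k)+Z_s(b_k)\big|\le\kappa(\delta T+r).$$

Since $\eta_T\le\kappa\delta T$, (10) holds with

$$M=\kappa(2\delta T+r)<3\kappa T=\frac{\beta}{2K+2}.$$

Lemma 1 gives $\hat K=K$, so that $r=H$, and

$$aH\le(2K+1)\kappa\,(2\delta T+H)<\frac a3(2\delta T+H).$$

Hence $H<\delta T$. ∎

### A.3 Pairwise Independent Noise

This section is unnecessary if Assumption 2 is read as mutual independence, as in the original proof. It uses Etemadi's device of separating positive and negative parts and interpolating along a geometric grid.

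**Lemma 2.** *Let $X_1,\dots,X_T$ be centered and pairwise independent, with variances at most $s^2$. Let $m,u>0$, $\tau\in[0,T]$ and $w(x)=m+|x-\tau|$. Then*

$$\mathbb P\big(\exists\,t\le T:\ |X_1+\dots+X_t|>4u\,w(t)\big)\le\frac{4s^2T}{u^2m^2}\Big(2+\frac su\Big).$$

*Proof.* Write $X_t=(X_t^+-\mathbb EX_t^+)-(X_t^--\mathbb EX_t^-)$. Let $F$ be the partial sum function of either bracket, interpolated linearly on $[0,T]$ and extended continuously by constants outside. Its slopes are at least $-s$, and pairwise independence gives $\mathbb EF(x)^2\le s^2T$ for every $x$.

Put $h=u/(u+s)$. Take as a grid the real points where $w(x)=m(1+h)^i$ for some integer $i\ge0$; there are at most two for each $i$. By Chebyshev's inequality, $|F|\le uw$ on the whole grid except with probability at most

$$\frac{2s^2T}{u^2m^2}\sum_{i\ge0}(1+h)^{-2i}\le\frac{2s^2T}{u^2m^2}\Big(2+\frac su\Big).$$

Any $t$ lies between adjacent grid points $x<x'$. These satisfy $x'-x\le h\,w(t)$ and $w(x),w(x')\le(1+h)w(t)$. The slope bound gives

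$$F(x)-s(x'-x)\le F(t)\le F(x')+s(x'-x).$$

Off the exceptional event, therefore, $|F(t)|\le\big(u(1+h)+sh\big)w(t)=2u\,w(t)$. Adding the bounds for the two brackets proves the lemma. ∎

Apply Lemma 2 to $X_t=\varepsilon_t(c)$ with $s=\sigma/2$, $u=\kappa/16$, $m=\delta T$ and $\tau=t_k^\star$. A union bound over the $V$ states and the $K+2$ values of $k$ gives

$$\mathbb P(\mathcal E^c)\le\frac{512V(K+2)(1+4\sigma/\kappa)}{\kappa^2}\cdot\frac{\sigma^2}{\delta^2T},$$

as required.

## B Proofs of the Remaining Statements

### B.1 Proof of Corollary 1

For $t\in S_k$ and $c\in\mathcal C$, inequality (1), the choice of $\pi_k$ and (4) give

$$R_t(c)\ge R_t(c_k^\star)+d^2(\pi_k,c_k^\star)\ge R_t(\pi_k)-\gamma.$$

Taking $b_k=\pi_k$ shows that $\eta_T\le\gamma T$, which proves (d).

In each case of (a), one state minimizes $R_t$ over $\mathcal C$ throughout $S_k$. Hence $\eta_T=0$, and (9) holds for all $T$ and $\delta$. This gives (7), and taking $\delta=1/2$ gives (6).

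In (b), Theorem 1 applies unless $\kappa\delta T<B\sigma\sqrt T$. In that case $B^2\sigma^2/(\kappa^2\delta^2T)>1$, so (9) is trivial with the enlarged constant.

In (c), for each fixed $\delta$, Theorem 1 applies for all large $T$. ∎

### B.2 Proof of Proposition 1

The Fréchet mean of a uniform law on two points is their midpoint, which gives the means in the table. We have $\pi_0=c_1$ and $\pi_1=c_3$.

- Assumption 1 holds with $\delta_{\min}=1/4$ and $\Delta_{\min}=400$.
- Assumption 2 holds with $\sigma=17$. The only nonzero noise at a state is $\varepsilon_t(c_2)=\pm8$, in the middle block.
- Inequality (3) reads $1\le100$. Inequality (4) holds with $\gamma=4<25/3$: in the middle block it reads $9\le4+1+\gamma$, and in the other blocks it holds even with $\gamma=0$.

The admissible range is therefore $0<\lambda<13/3$.

Now apply Lemma 1 to the partition into *three* blocks of length $n$, with $b_k=c_{k+1}$, $A_k=\{b_k\}$ and $a=1$. The length condition is $n\ge3\beta$, which holds for $\lambda\le1/9$. By the table, (10) holds with $M=2\max_t|Z_t(c_2)|$, and Kolmogorov's inequality gives $M/T\to0$ in probability. With probability tending to one, the estimator thus has exactly two changes, at Hausdorff distance at most $5M$ from $\{n,2n\}$. Their Hausdorff distance from the true set $\{2n\}$ is then within $5M$ of $n=T/3$. ∎

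### B.3 Proof of Proposition 2

Corollary 1(c) shows that (ii) implies (i).

Assume (i), and fix an admissible $\lambda$ and $\delta\in(0,\delta_{\min}/2)$. Lemma 2, with $\tau=0$, $m=T$ and $u=\delta/8$, shows that $\max_{t,c}|Z_t(c)|\le\delta T$ with probability tending to one. For large $T$ we can therefore fix an outcome on which this bound holds, $\hat K=K$ and $H<\delta T$. The true changes are more than $2\delta T$ apart, so $|\hat t_k-t_k^\star|<\delta T$ for $1\le k\le K$.

Let $\hat S_0,\dots,\hat S_K$ be the estimated segments, and let $b_k$ be the value of $\hat\theta$ on $\hat S_k$. Take $c\in\mathcal C$ and an interval $I\subset S_k$. The interval $I'=I\cap\hat S_k$ omits at most $2\delta T$ points of $I$. Overwriting $\hat\theta$ with $c$ on $I'$ adds at most two changes, so optimality gives

$$\sum_{t\in I'}\big(\ell_t(b_k)-\ell_t(c)\big)\le2\lambda T.$$

Removing the noise and restoring the omitted points, we obtain

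$$\sum_{t\in I}\big(R_t(b_k)-R_t(c)\big)\le(2\lambda+4\delta+2L\delta)\,T.$$

Hence $\limsup_T\eta_T/T\le2\lambda+4\delta+2L\delta$. Letting $\lambda$ and $\delta$ tend to zero gives (ii). ∎
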